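# Nearly-Optimal Dynamic Programming without Transition Densities

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A logistic solution of a dynamic programming problem is a logit decision rule whose action values anticipate its own future errors. Stahl (2015) proved that one exists for compact spaces, continuous rewards and norm-continuous transition densities. We prove existence in problems where next period's state need not have a density at all. States, actions and shocks range over connected open Euclidean sets, actions and shocks have Borel densities, and rewards are bounded and Borel. A solution exists, at every discount factor below one and every finite precision, if the law of motion is real analytic and, from each initial state, the state acquires a density after finitely many periods. Two counterexamples show that neither condition can be dropped.

Keywords: dynamic programming, logit choice, accessibility, fixed points

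JEL Classifications: C61, C62

## 1. Introduction.

Many sequential decision problems have more state variables than sources of randomness. Capital follows from investment, habits follow from consumption, and lagged variables are simply carried forward. Next period's state then has no density. This causes no difficulty for an exact optimizer, whose Bellman operator is a contraction. It does for a decision maker who makes logit errors and foresees them, because her operator need be neither contracting nor monotone.

Stahl (2015) obtained a fixed point of that operator on compact metric spaces, with continuous rewards and transition densities that vary continuously in $L^1$. In this paper we replace the one-period density by an eventual one. For a real-analytic law of motion on connected open sets, with continuously distributed actions and shocks, it is enough that from each initial state the state has a density after *some* number of periods (Theorem 1). This is a rank condition on a Jacobian. The spaces need not be compact, and the bounded reward need not be continuous. The result covers deterministic models, in which the decision maker's errors are the only noise, and all controllable linear systems.

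We also show that both conditions matter. Without the eventual density, existence can fail for a polynomial law of motion (Theorem 2). Without analyticity, it can fail even when the state has a density after thirteen periods from every starting point (Theorem 3).

## 2. The Framework.

The state space $\Omega\subset\mathbb R^d$, the action space $A$ and the shock space $E$ are nonempty connected open subsets of Euclidean spaces. The state moves according to a Borel *law of motion*

$$\omega_{t+1}=g(\omega_t,a_t,\varepsilon_t),\qquad g:\Omega\times A\times E\to\Omega .\tag{1}$$

The shock has a jointly Borel probability density $\varphi(\varepsilon\mid a,\omega)$. A deterministic problem is one in which $g$ ignores $\varepsilon$. The reward $r(a,\omega)$ is bounded and Borel, and the discount factor is $\beta\in[0,1)$. "Null" and "a.e." refer to Lebesgue measure.

### 2.1. Logistic Decision Rules.

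Let $m(a\mid\omega)$ be a jointly Borel probability density on $A$, for example the uniform density on the actions feasible at $\omega$. Fix a precision $\nu\ge0$. For a bounded Borel function $V$ on $\Omega$, define

$$u_V(a,\omega)=(1-\beta)r(a,\omega)+\beta\int_E V(g(\omega,a,\varepsilon))\,\varphi(\varepsilon\mid a,\omega)\,d\varepsilon,\tag{2}$$

$$p_V(a\mid\omega)=\frac{m(a\mid\omega)\exp[\nu u_V(a,\omega)]}{\int_A m(b\mid\omega)\exp[\nu u_V(b,\omega)]\,db},\qquad TV(\omega)=\int_A u_V(a,\omega)\,p_V(a\mid\omega)\,da .\tag{3}$$

**Definition 1.** The rule $p_V$ is a ***logistic solution*** if $TV=V$ at every state.

This is Stahl's concept, written with state values instead of action values. Multiplying $r$ by a positive constant and dividing $\nu$ by it leaves the solutions unchanged. We therefore take $|r|\le1$ in section 3, and $\nu=1$ in section 4.

### 2.2. Accessibility.

Let $G_n(\omega,\xi)$ be the state reached from $\omega$ under $\xi=(a_1,\varepsilon_1,\dots,a_n,\varepsilon_n)$, and let $G_0(\omega)=\omega$.

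**Definition 2.** The problem is ***accessible from $\omega$ in $n$ periods*** if the preimage of every null set under $G_n(\omega,\cdot)$ is null.

In other words, the state $n$ periods ahead has a density whenever $\xi$ has one. We use two standard facts.

(F1) An analytic function on a connected open set either vanishes identically or has a null zero set (Mityagin, 2020). Hence an analytic matrix on such a set attains its maximal rank on an open subset of full measure.

(F2) If a smooth map has a surjective derivative a.e., then preimages of null sets are null.

By these facts and Sard's theorem, a problem with analytic $g$ is accessible from $\omega$ in $n$ periods if and only if

$$\operatorname{rank}\partial_\xi G_n(\omega,\xi)=d\quad\text{for at least one }\xi .\tag{4}$$

## 3. Existence of a Fixed Point.

**Assumption 1.** The law of motion $g$ is real analytic.

**Assumption 2.** The problem is accessible from every state, in a number of periods that may depend on the state.

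The image of a ball under $T$ need not be precompact, so Schauder's theorem does not apply directly. We will show that after each averaging, compactness can fail only along variables that are recoverable from the state at a fixed future date. At the initial date no such variables remain.

Lemmas 1–3 use Assumption 1 and accessibility from just *one* state. Fix the corresponding $n$, and write $G=G_n$.

### 3.1. Compactness Relative to Recoverable Variables.

Define history spaces $H_0=\Omega$ and $H_i=H_{i-1}\times N_i$ for $1\le i\le 2n$, where $N_i=A$ for odd $i$ and $N_i=E$ for even $i$. Thus $G_t$ is defined on $H_{2t}$. Give each of these sets the standard Gaussian measure conditioned on it, and let $\|\cdot\|$ be the resulting $L^1$ norm.

Call an analytic function $\theta$ on an open set $U\subset H_i$ *recoverable* if

$$d\theta\wedge dG^1\wedge\dots\wedge dG^d=0\quad\text{on }U\times N_{i+1}\times\dots\times N_{2n}.\tag{5}$$

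Where $dG$ has rank $d$, this says that $\theta$ is locally a function of the terminal state. A vector-valued map is recoverable if its components are. Constants are recoverable, and so is $G$ on $H_{2n}$. We need two more properties.

(R1) Let $U\subset H_{i-1}$ be open and connected, and let $N'\subset N_i$ be open and nonempty. Let $\Theta$ be recoverable on $U\times N'$, and let $\theta$ be analytic on $U$. If $d\theta$ vanishes on $\ker d\Theta$ at every point of $U\times N'$, then $\theta$ is recoverable.

Indeed, on $U\times N'$ the form $d\theta$ is pointwise a linear combination of the components of $d\Theta$. So the form in eq(5) vanishes on a nonempty open subset of the connected set $U\times N_i\times\dots\times N_{2n}$. By (F1) it vanishes throughout.

(R2) A recoverable function on an open subset of $H_0$ is locally constant.

Indeed, by eq(4) and (F1), $\partial_\xi G$ has rank $d$ a.e. on $H_{2n}$. At such a point, eq(5) gives $d\theta=\sum_j\lambda_j\,dG^j$. The $\xi$-components of this equation force $\lambda=0$. By continuity, $d\theta=0$ everywhere.

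**Definition 3.** A family $\mathcal F$ of functions on $H_i$ is ***$i$-compact*** if for every $\eta>0$ there are finitely many recoverable maps $\theta_j$ on open sets $U_j\subset H_i$, and bounded Borel functions $h_j$ vanishing off $U_j$, such that every $f\in\mathcal F$ satisfies

$$\Big\|f-\sum_j h_j\cdot(c_j\circ\theta_j)\Big\|\le\eta\tag{6}$$

for some Borel functions $c_j$ with $|c_j|\le1$.

Only the $c_j$ may depend on $f$. The definition is modeled on the compact extensions of ergodic theory (Zimmer, 1976; Furstenberg, 1977).

**Lemma 1.**

(a) A single bounded Borel function forms an $i$-compact family. Finite sums, scalar multiples and convex hulls of $i$-compact families are $i$-compact. So is any family that, for each $\eta>0$, lies within $\eta$ of an $i$-compact family.

(b) If $\mathcal F_1,\mathcal F_2$ are uniformly bounded and $i$-compact, and $\Phi:\mathbb R^2\to\mathbb R$ is continuous, then $\{\Phi(f_1,f_2):f_1\in\mathcal F_1,f_2\in\mathcal F_2\}$ is $i$-compact.

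(c) A $0$-compact family is totally bounded.

PROOF: Part (a) is immediate, since for fixed $h_j$ and $\theta_j$ the sums in eq(6) form a convex set.

For (b), the product of two terms in eq(6) is another such term, with the map $(\theta_j,\theta_k)$ on $U_j\cap U_k$. Approximate $f_1$ within $\eta$ by a sum $\tilde f_1$. These sums have a common bound $C\ge1$. Then approximate $f_2$ within $\eta/C$ by $\tilde f_2$. We obtain $\|f_1f_2-\tilde f_1\tilde f_2\|\le\eta(1+\sup|f_2|)$. This proves (b) for polynomials, and the Weierstrass theorem gives the rest.

For (c), by (R2) each $c_j\circ\theta_j$ is constant on each component of $U_j$. Finitely many components exhaust $U_j$ up to arbitrarily small measure. Hence the family lies arbitrarily close to bounded subsets of finite-dimensional spaces. Q.E.D.

### 3.2. Averaging.

The next lemma is the main step. The use of a high power of $PP^*$ in its proof comes from the theory of Radon transforms (Christ, Nagel, Stein and Wainger, 1999). The maximal-rank argument is akin to the orbit theorem of Sussmann (1973).

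**Lemma 2.** Let $\mathcal F$ be uniformly bounded and $i$-compact, with $i\ge1$. Let $\psi(e\mid x)$ be a jointly Borel probability density on $N_i$, for $x\in H_{i-1}$. Then the functions $x\mapsto\int f(x,e)\psi(e\mid x)\,de$, $f\in\mathcal F$, form an $(i-1)$-compact family.

PROOF: Let $q$ be the dimension of $H_{i-1}$, and let $\operatorname{pr}(x,e)=x$.

*Step 1: Localization.* The ratio of $\psi$ to the Gaussian density on $N_i$ is integrable on $H_i$. Since $\mathcal F$ is uniformly bounded, truncating this ratio at a high level changes all the averages by uniformly little. After truncation, averaging is a bounded operator for $\|\cdot\|$. By eq(6) and Lemma 1(a), it therefore suffices to treat the family

$$x\mapsto\int h(x,e)\,c(\Theta(x,e))\,de,\qquad |c|\le1,\tag{7}$$

for one recoverable $\Theta$ and one bounded $h$, into which the Gaussian density of $e$ has been absorbed.

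By (F1), $\Theta$ has locally constant rank on an open subset of full measure of its domain. Given any neighborhoods of the points of that subset, countably many of them cover it. Split $h$ accordingly and discard a tail of small integral. We may thus assume that $h$ is supported in a neighborhood of a constant-rank point $(x_0,e_0)$, and we are free to choose how small that neighborhood is.

*Step 2: The operator $PP^*$.* By the analytic constant rank theorem, there are analytic coordinates $\chi=(y,t)$ near $(x_0,e_0)$ in which $\Theta$ depends only on $y$ and $\ker d\Theta=\ker dy$. Take their range to be a product of balls $B_1\times B_2$, with $d\chi$ and its inverse bounded. A ball of dimension zero is a point of unit mass.

The family (7) is contained in $\{Pc:|c|\le1\}$, where

$$Pc(x)=\int h(x,e)\,c(y(x,e))\,de .$$

Changing variables shows that $P:L^2(B_1)\to L^2(\mathbb R^q)$ is bounded, with adjoint

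$$P^*v(y)=\int_{B_2}\big[h\cdot|\det d\chi|^{-1}\cdot(v\circ\operatorname{pr})\big](\chi^{-1}(y,t))\,dt .$$

Both operators are also bounded in the Lebesgue $L^1$ norms. For $\sigma=(e,s)$, put

$$\Gamma(x,\sigma)=\operatorname{pr}\chi^{-1}\big(\chi(x,e)+(0,s)\big).$$

This map is analytic, and

$$\Gamma(x,e,0)=x,\qquad \operatorname{range}\partial_s\Gamma(x,e,0)=\operatorname{pr}\ker d\Theta(x,e).\tag{8}$$

The operator $S=PP^*$ has the form $Sv(x)=\int k(x,\sigma)v(\Gamma(x,\sigma))\,d\sigma$ with $k$ bounded. As the support of $h$ shrinks, that of $k$ shrinks to $(x_0,\sigma_0)$, where $\sigma_0=(e_0,0)$.

Let $\Gamma_j(x,\sigma)$ be the $j$-fold iterate of $\Gamma$ in $x$, where $\sigma$ now lists $j$ separate parameters. Let $\rho_j$ be the maximal rank of $\partial_\sigma\Gamma_j$ on the component of its domain containing the base point $(x_0,\sigma_0,\dots,\sigma_0)$. Since $\rho_j\le q$, we can choose $L\ge1$ with

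$$\rho_L=\rho\equiv\max_j\rho_j .$$

At the base point, $\partial_x\Gamma_L$ is the identity. Choose balls $U\subset U'$ about $x_0$, $\Sigma$ about $(\sigma_0,\dots,\sigma_0)$, and $N'$ about $e_0$, such that:

- $\Gamma_L$ is defined and $\partial_x\Gamma_L$ is invertible on $U'\times\Sigma$;
- $\Gamma_L(U\times\Sigma)\subset U'$;
- $U\times N'$ lies in the domain of $\chi$.

The rank bound $\rho$ then applies to $\Gamma_{2L}$ on $U\times\Sigma\times\Sigma$, and to $\Gamma_{L+1}$ at all points of $U\times(N'\times\{0\})\times\Sigma$, because these sets are connected and contain the base points.

None of these choices involves $h$. Now take the support of $h$ so small that

$$S^Lv(x)=\int k_L(x,\sigma)\,v(\Gamma_L(x,\sigma))\,d\sigma,\tag{9}$$

with $k_L$ bounded and supported in $U\times\Sigma$.

*Step 3: Geometry of $\Gamma_L$.* Let $R(x,\sigma)=\operatorname{range}\partial_\sigma\Gamma_L(x,\sigma)$, and call $(x,\sigma)$ *regular* if this space has dimension $\rho$. By (F1), regular points form an open set of full measure in $U'\times\Sigma$. By Fubini's theorem and (F2), a.e. $(x_1,\sigma_1)\in U\times\Sigma$ is regular and has an image $x_1'=\Gamma_L(x_1,\sigma_1)$ such that $(x_1',\tau)$ is regular for some $\tau\in\Sigma$. Fix such $x_1,\sigma_1,\tau$.

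For $x'$ near $x_1'$, define the $\rho$-dimensional space

$$D(x')=[\partial_x\Gamma_L(x',\tau)]^{-1}R(x',\tau).$$

Let $(x,\sigma)$ be near $(x_1,\sigma_1)$ and put $x'=\Gamma_L(x,\sigma)$. The derivative of $\Gamma_{2L}(x,\sigma,\tau)=\Gamma_L(x',\tau)$ in $(\sigma,\tau)$ has range $\partial_x\Gamma_L(x',\tau)[R(x,\sigma)+D(x')]$. Its dimension is at most $\rho$, so

$$R(x,\sigma)=D(\Gamma_L(x,\sigma)).\tag{10}$$

Choose a $\rho$-dimensional affine subspace $\Sigma'$ through $\sigma_1$ whose directions $\partial_\sigma\Gamma_L$ maps onto $R(x_1,\sigma_1)$. Choose a $(q-\rho)$-dimensional affine subspace $X'$ through $x_1$ whose directions $\partial_x\Gamma_L$ maps onto a complement. The restriction of $\Gamma_L$ to $X'\times\Sigma'$ has a local analytic inverse $(\pi,z)$, which we use as coordinates near $x_1'$. The kernel of $d\pi$ is the image of the directions of $\Sigma'$, so eq(10) gives $\ker d\pi=D$.

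Apply eq(10) again, now on a product of small balls $U_1\times\Sigma_1$ about $(x_1,\sigma_1)$. There $\pi\circ\Gamma_L$ does not depend on $\sigma$, and we have

$$\pi(\Gamma_L(x,\sigma))=\theta(x),\qquad\operatorname{rank}\partial_\sigma(z\circ\Gamma_L)=\rho,\tag{11}$$

for an analytic map $\theta$, which is constant if $\rho=q$.

We claim that $\theta$ is recoverable. Take $x\in U_1$ and $e\in N'$. Differentiate $\Gamma_{L+1}=\Gamma_L(\Gamma(x,e,s),\sigma)$ in $(s,\sigma)$ at $(0,\sigma_1)$. By eq(8), the range is

$$\partial_x\Gamma_L(x,\sigma_1)\big[\operatorname{pr}\ker d\Theta(x,e)\big]+R(x,\sigma_1).$$

Its dimension is at most $\rho$, so the first summand lies in $R(x,\sigma_1)=\ker d\pi$. Hence $d\theta=d\pi\circ\partial_x\Gamma_L$ vanishes on $\operatorname{pr}\ker d\Theta(x,e)$. The claim follows from (R1).

*Step 4: The family $\{S^Lv:|v|\le1\}$ is $(i-1)$-compact.* Split $k_L$ as in Step 1. It suffices to treat a piece supported in an arbitrarily small neighborhood on which eq(11) holds. There, $x$, $z\circ\Gamma_L$ and some of the components of $\sigma$ form a coordinate system. Changing variables and integrating out those components turns eq(9) into

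$$\int K(x,z)\,\tilde v(\theta(x),z)\,dz .$$

Here $K\in L^1(U_1\times\mathbb R^\rho)$ does not depend on $v$, and $\tilde v$ is $v$ in the coordinates $(\pi,z)$, extended by zero. Approximate $K$ in $L^1$ by a finite sum $\sum_jh_j(x)b_j(z)$, with $h_j$ bounded and $\int|b_j|\le1$. This gives eq(6) with $\theta_j=\theta$ and $c_j=\int b_j(z)\tilde v(\cdot,z)\,dz$.

*Step 5: From $S^L$ back to $P$.* For $\delta>0$, let $\Pi$ be the spectral projection of the nonnegative operator $S$ onto $[0,\delta)$. Since $(\Pi P)(\Pi P)^*=\Pi S\Pi$, we have $\|\Pi Pc\|_2\le\sqrt\delta\,\|c\|_2$. Also $(I-\Pi)Pc=S^Lv$ for some $v$ with $\|v\|_2\le\delta^{-L}\|Pc\|_2$. For $|c|\le1$, the last quantity is at most a constant $C_\delta$.

The part of $v$ on which $|v|>b$ has Lebesgue $L^1$ norm at most $C_\delta^2/b$, and $S^L$ is bounded on $L^1$. The norm $\|\cdot\|$ is at most a constant times either Lebesgue norm. Taking $\delta$ small and then $b$ large places $\{Pc:|c|\le1\}$ arbitrarily close to $\{S^Lv:|v|\le b\}$. Step 4 and Lemma 1(a) complete the proof. Q.E.D.

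### 3.3. Existence for Analytic Laws of Motion.

Since $dG$ has rank $d$ somewhere, so does $dg$, by the chain rule. By (F1) and (F2), preimages of null sets under $g$ are null. By induction the same holds for every $G_t$.

Let $Y_0$ be the set of a.e. classes of Borel functions $V$ on $\Omega$ with $|V|\le1$, under the norm $\|\cdot\|$. By Fubini's theorem and dominated convergence, $T$ and the maps $V\mapsto V\circ G_t$ preserve a.e. equality and bounded a.e. convergence. Passing to a.e. convergent subsequences shows that they are continuous on $Y_0$. Clearly $T(Y_0)\subset Y_0$.

Following the device of Darbo (1955), let $Y_{j+1}$ be the closed convex hull of $T(Y_j)$. By induction, $Y_{j+1}\subset Y_j$.

**Lemma 3.** $Y_n$ is compact.

PROOF: We show by downward induction on $t$ that $\{V\circ G_t:V\in Y_{n-t}\}$ is $2t$-compact. For $t=n$, eq(6) holds exactly with $h=1$, $\theta=G$ and $c=V$.

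Suppose the claim holds for some $t\ge1$, and let $V$ range over $Y_{n-t}$. For $x\in H_{2t-2}$ we have $G_t(x,a,\varepsilon)=g(G_{t-1}(x),a,\varepsilon)$. Apply Lemma 2 with the density $\varphi(\varepsilon\mid a,G_{t-1}(x))$, and then Lemma 1(a). The functions $u(x,a)=u_V(a,G_{t-1}(x))$ form a $(2t-1)$-compact family. By Lemma 1(b), so do the functions $u\exp(\nu u)$ and $\exp(\nu u)$.

By Lemma 2, their averages against $m(a\mid G_{t-1}(x))$ are $(2t-2)$-compact. The second average is at least $\exp(-\nu)$, so Lemma 1(b) applies to the ratio, which is $(TV)\circ G_{t-1}$. Lemma 1(a) and the continuity of $V\mapsto V\circ G_{t-1}$ extend the property to the closed convex hull $Y_{n-t+1}$.

At $t=0$, Lemma 1(c) shows that the closed set $Y_n$ is totally bounded. Q.E.D.

**Theorem 1.** Let $r$ be bounded and Borel, $\beta\in[0,1)$ and $\nu\ge0$.

(a) Under Assumption 1, if the problem is accessible from at least one state, there is a bounded Borel $V$ with $TV=V$ a.e.

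(b) Under Assumptions 1 and 2, there is a bounded Borel $V^*$ with $TV^*=V^*$ at every state. Hence a logistic solution exists.

PROOF: The set $Y_n$ is nonempty, compact and convex, and $T(Y_n)\subset Y_{n+1}\subset Y_n$. Schauder's theorem gives (a).

For (b), take $V$ from (a) with $|V|\le1$. Then $T^jV=V$ a.e. for every $j$. By induction and Fubini's theorem, $T^kW(\omega)$ depends on $W$ only through the a.e. class of $\xi\mapsto W(G_k(\omega,\xi))$. If the problem is accessible from $\omega$ in $k$ periods, it follows that $T^{k+j}V(\omega)=T^kV(\omega)$ for all $j$. So $T^jV$ converges at every state to a Borel function $V^*$. Dominated convergence in eqs(2-3) gives $TV^*=V^*$. Q.E.D.

### 3.4. Some Problems Covered by the Theorem.

*Linear systems.* Let $\Omega=\mathbb R^d$ and $g(\omega,a,\varepsilon)=F\omega+C\binom{a}{\varepsilon}$. Eq(4) holds with $n=d$ when $[C,FC,\dots,F^{d-1}C]$ has rank $d$, which is Kalman's controllability condition. Every such system has a logistic solution, whatever the bounded reward and the densities $m$ and $\varphi$. Controlled autoregressions with any finite number of lags are examples.

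*A deterministic nonlinear model.* Let capital $k>0$ and a habit stock $h>0$ respond to a saving rate $a\in(0,1)$ by

$$k'=(1-\delta)k+ak^\alpha,\qquad h'=(1-\gamma)h+(1-a)k^\alpha,$$

with $\alpha,\gamma,\delta\in(0,1)$. Even with a random action, next period's state lies on a line segment. The Jacobian determinant of $(k_3,h_3)$ in $(a_1,a_2)$ is $-k_1^\alpha k_2^\alpha(\gamma-\delta+\alpha k_2^{\alpha-1})$, which vanishes for at most one value of $a_1$. So Theorem 1(b) applies with $n=2$.

*Transition densities.* Suppose states and actions lie in standard Borel spaces, and transitions have a jointly Borel density $f$ with respect to one probability measure $\lambda$. Write $\lambda$ as the image of the uniform distribution on $(0,1)$ under a Borel map $\iota$, and represent actions similarly. Take $\Omega=A=E=(0,1)$, $g=\varepsilon$ and $\varphi(\varepsilon\mid a,\omega)=f(\iota(\varepsilon)\mid a,\iota(\omega))$. Theorem 1(b) applies with $n=1$. The formula for $TV^*(\omega)$ involves $\omega$ only through $\iota(\omega)$, and evaluating it at every original state gives a solution of the original problem. For the logistic rule, this recovers Stahl's existence conclusion without compactness or continuity.

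## 4. Non-Existence of a Fixed Point.

Fix $\beta\in(0,1)$ and $\nu=1$, and let $\Lambda(s)=1/(1+\exp(-s))$. In this section "payoff" means $(1-\beta)r$.

Both examples are stopping problems. There is an absorbing state $\dagger$ with payoff zero, so its value is zero. Each other state has a sub-probability transition $Q$, whose missing mass goes to $\dagger$.

At a *chance state*, every action pays $b$ and moves by $Q$, so $V=b+\beta QV$.

At a *choice state*, stopping pays $b$ and moves to $\dagger$, while continuing pays $b+c-K$ and moves by $Q$. We take $A=(0,1)$ with $m$ uniform, and let the actions $a<\Lambda(K)$ mean "continue". Eq(3) then becomes

$$V=b+(s-K)\Lambda(s),\qquad s=c+\beta QV .\tag{12}$$

The numbers $b,c,K$ may be any bounded Borel functions of the state.

### 4.1. Without Accessibility.

This example adapts to a single logit decision maker the parity obstruction that Levy (2013) used for stochastic games.

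**Theorem 2.** For every $\beta\in(0,1)$ and $\nu>0$, there is a problem with a polynomial law of motion in which no bounded Borel $V$ satisfies $TV=V$ a.e.

PROOF: Let each $x\in[-1,1]$ be a choice state at which continuing leads to $\tau x=2x^2-1$. Put $\eta=\beta/16$, and choose a constant $K>0$ with $\Lambda(-K\eta)\le(1-\beta)/16$. Let $b=0$ and $c(x)=K\beta(2+x)/8$.

To fit section 2, take $\Omega=\mathbb R\times(0,1)$, $E=(0,1)$ and $g((x,y),a,\varepsilon)=(2x^2-1,\varepsilon)$. States with $|x|\le1$ and $y<1/2$ represent $x$, and all others represent $\dagger$. The shock is uniform on $(0,1/2)$ after continuing, and uniform on $(1/2,1)$ otherwise. An a.e. fixed point vanishes a.e. on the states representing $\dagger$, and on the rest it is a.e. a function of $x$. By eq(12), $z=s/K$ satisfies a.e.

$$z(x)=\frac{\beta(2+x)}8-\beta\,[1-z(\tau x)]\,\Lambda(Kz(\tau x)).\tag{13}$$

Taking the essential supremum and infimum gives $z\le3/8$ and $1-z\le1/(1-\beta)$. Therefore, a.e.,

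$$z(\tau x)\ge\eta\ \Rightarrow\ z(x)\le\beta\big(\tfrac38-\tfrac58\cdot\tfrac{15}{16}\big)\le-\eta,\qquad z(\tau x)\le-\eta\ \Rightarrow\ z(x)\ge\tfrac\beta8-\tfrac\beta{16}=\eta .$$

Under $x=\cos\vartheta$, the map $\tau$ is a factor of angle doubling. So it preserves the arcsine law, and both $\tau$ and $\tau^2$ are ergodic. The set $W=\{|z|\ge\eta\}$ contains $\tau^{-1}W$ up to a null set, so it is null or has full measure.

If $W$ has full measure, $\tau$ reverses the sign of $z$ a.e. That sign is then $\tau^2$-invariant, hence a.e. constant, which is impossible. If $W$ is null, then $|z(x)-z(-x)|<\beta/8$ a.e. But eq(13) gives $z(x)-z(-x)=\beta x/4$, which is larger for $x>1/2$. Q.E.D.

If $K=\ln N$ for an integer $N$, the same equation arises with one stopping action and $N$ identical continuing actions. That problem has a compact state space, finitely many actions, continuous rewards and continuous deterministic transitions. So the hypothesis on transitions in Stahl's theorem cannot be weakened to weak continuity.

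### 4.2. Without Analyticity.

We first construct a map with no approximate fixed point, by sliding along an infinite ray in a function space. This idea goes back to Klee (1955) and Lin and Sternfeld (1985). We then approximate the map by a stopping problem that forgets its initial state.

Let $X=\{-1,1\}^{\{0,1,\dots\}}$, with the uniform product measure $\lambda$. For $x\in X$ and real $t$, define $x_t$ by linear interpolation of the coordinates, with $x_t=x_0$ for $t\le0$. The functions $x\mapsto x_t$ form the ray. For bounded Borel $f$ on $X$, put

$$\pi_j=\Big(\int f(x)\,x_j\,d\lambda\Big)^2,\qquad\Delta=\sum_{|i-j|\ge2}\pi_i\pi_j+\Big(\frac12-\sum_j\pi_j\Big)_+ .$$

On the ray, $\Delta=0$. For each residue $k$ modulo 3, put

$$M_k=\sum_{j\equiv k}\pi_j,\qquad w_k=\frac{(M_k-0.1)_+}{\max\{0.1,\ \sum_{k'}(M_{k'}-0.1)_+\}} .$$

Let $\delta=0.001$, and suppose $\Delta\le\delta$. Then $\sum_j\pi_j>0.4$, so $\sum_kw_k=1$. If $w_k>0$, let $j_k$ maximize $\pi_j$ in class $k$, and call it a *peak*. Since

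$$M_k(M_k-\pi_{j_k})\le M_k^2-\sum_{j\equiv k}\pi_j^2\le\delta,$$

we have

$$M_k-\pi_{j_k}\le0.01,\qquad\pi_{j_k}\ge0.09 .\tag{14}$$

Because $0.09^2>\delta$, there is either one peak or two adjacent peaks. The *position* $t=\sum_kw_kj_k$ lies between the smallest and largest peak, and each peak satisfies $t-j_k=w_{k+1}-w_{k-1}$.

Choose continuous functions $\gamma:\mathbb R\to[0,1]$ and $v:\mathbb R\to[-1,1]$ such that:

- $\gamma=1$ on $(-\infty,\delta/2]$ and $\gamma=0$ on $[\delta,\infty)$;
- $v=1$ on $(-\infty,\delta/4]$ and $v=-1$ on $[\delta/2,\infty)$.

Define

$$\Psi f(x)=\gamma(\Delta)\,x_{t+v(\Delta)}+(1-\gamma(\Delta))\,x_0,\tag{15}$$

where the first term is zero if $\Delta>\delta$.

**Lemma 4.** There is $\eta_0>0$ such that $\sup|\Psi f-f|\ge\eta_0$ whenever $|f|\le3$.

PROOF: Let $\pi'$ and $\Delta'$ be the statistics of $\Psi f$. The Bessel and Cauchy–Schwarz inequalities give $\sum_j|\pi_j-\pi_j'|\le4\sup|\Psi f-f|$. Also, $\Delta$ is Lipschitz in $\pi$ on bounded subsets of $\ell^1$. If the lemma fails, some $f$ therefore has $|\Delta-\Delta'|<\delta/4$ and $|\pi_j-\pi_j'|<0.09$ for all $j$.

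Suppose $\Psi f$ lies on the ray. Then $\Delta'=0$, so $\Delta<\delta/4$ and $\Psi f(x)=x_{t+1}$. This function involves only coordinates above $t$. So $\pi'$ vanishes at the smallest peak, contrary to eq(14).

Suppose $\Psi f$ is off the ray. By eq(15), $\delta/2<\Delta<\delta$, $v(\Delta)=-1$ and $t>1$. Then $\Psi f$ involves only coordinates below $t$. So $\pi'$ vanishes at the largest peak, again contrary to eq(14). Q.E.D.

A *layer* takes bounded Borel functions on one standard Borel space to those on another, by a formula

$$f\mapsto\Phi(x;Q_1f(x),\dots,Q_Jf(x)).$$

The $Q_j$ are Markov kernels. The function $\Phi(x;\cdot)$ is continuous on $\mathbb R^J$ and depends on $x$ only through a finite Borel partition. In the sup norm, a layer is bounded and uniformly continuous on bounded sets.

**Lemma 5.** There are four layers, the last with values in $[-1,1]$, whose composition is uniformly within $\eta_0/2$ of $\Psi$ on $\{|f|\le3\}$.

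PROOF: On $X_1=X\times X$, let $f_1(y,z)=f(z)f(yz)$, where $yz$ is the coordinatewise product. This is the random self-reduction used in linearity testing (Blum, Luby and Rubinfeld, 1993).

Let $X_2=[-1,1]^{\{0,1,\dots\}}$, which contains $X$. For $y\in X_2$, draw independent signs $y_j'$ with means $y_j$, and independently draw $z$ from $\lambda$. Let $H(y)$ be the expectation of $f_1(y',z)$. Parseval's identity for the Walsh expansion gives $H(y)=\sum_S\hat f(S)^2\prod_{j\in S}y_j$, summed over finite sets $S$. For $\alpha\in(0,1)$, put

$$f_2(y)=[H(\alpha y)-H(0)]/\alpha .$$

This differs from $\ell(y)=\sum_j\pi_jy_j$ by at most $9\alpha$. By uniform continuity, it suffices to produce $\Psi f$ exactly from $\ell$ with two layers, and then to take $\alpha$ small.

Let $X_3$ be the disjoint union of $X_2$ and a copy of $X$. Put $f_3=\ell$ on $X_2$. On the copy, put $f_3(x)=\ell(x)[\ell(x)+2\ell(x_1,x_2,\dots)]$. The $\lambda$-mean of $f_3$ on the copy is $\sum_{|i-j|\le1}\pi_i\pi_j$. The numbers $M_k$ and

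$$\ell_{k,i}(x)=\sum_{j\equiv k}\pi_jx_{j+i},\qquad i=-2,\dots,2,$$

are values of $f_3$ at points of $X_2$ that do not depend on $f$. Both $\Delta$ and the $w_k$ are continuous functions of that mean and the $M_k$.

Let $\zeta_{k,i}$ be $20\ell_{k,i}(x)$ truncated to $[-1,1]$, and interpolate linearly in $i\in[-2,2]$. If $\Delta\le\delta$ and $w_k>0$, eq(14) gives $\zeta_{k,i}=x_{j_k+i}$. Hence, on $X_4=X$,

$$f_4(x)=\gamma(\Delta)\sum_kw_k\,\zeta_{k,\;w_{k+1}-w_{k-1}+v(\Delta)}+(1-\gamma(\Delta))\,x_0$$

equals $\Psi f(x)$. This formula is a layer with values in $[-1,1]$ for every input. Q.E.D.

**Theorem 3.** For every $\beta\in(0,1)$ and $\nu>0$, there is a problem with $\Omega=A=E=(0,1)$, uniform densities $m$ and $\varphi$, and a Borel law of motion, that is accessible from every state in 13 periods and has no logistic solution.

PROOF: *Step 1: Logistic layers.* Call a function on $\mathbb R^J$ a *network* if it has the form

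$$y\mapsto b_0+\sum_{i=1}^Ib_i\,\Lambda(c_i+\beta q_i\cdot y),\qquad q_{ij}\ge0,\quad\sum_jq_{ij}\le1 .$$

Networks are uniformly dense in the continuous functions on any compact set, as in Cybenko (1989). To see this, let $c\to-\infty$ in $\exp(-c)\Lambda(c+\beta q\cdot y)$ to obtain $\exp(\beta q\cdot y)$. Difference quotients in $q$ at $0$ then give all monomials.

Let $N(y)=4\Lambda(\beta y)-2$. Compose the fourth layer of Lemma 5 with $N^{-1}$, which is continuous on $[-1,1]$. Add a fifth layer that applies $N$ pointwise, with output space $X_5=X_0=X$. The composition is unchanged, and the fifth layer is a network with values in $(-2,2)$.

Replace the functions $\Phi$ of the first four layers by networks, so that the composition changes by at most $\eta_0/4$ on $\{|f|\le3\}$. Call the resulting layers $\mathcal L_1,\dots,\mathcal L_5$. By adding zero terms, give all the networks the same $I$.

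*Step 2: The stopping problem.* The state space $Z$ is the disjoint union of $\{\dagger\}$ and the sets $X_l$ and $X_l\times\{1,\dots,I\}$, for $l=1,\dots,5$. Let $0<\kappa\le1/(2I)$. For $x\in X_l$, use the coefficients and kernels of $\mathcal L_l$ at $x$ as follows.

- The state $x$ is a chance state. It pays $b_0$ and moves to each $(x,i)$ with probability $\kappa$.
- The state $(x,i)$ is a choice state with $b=0$, $c=c_i$, $K=-b_i/(\beta\kappa)$ and $Q=\sum_jq_{ij}Q_j(x,\cdot)$.

Suppose $V$ is the value of a logistic solution, and let $V_l$ be its restriction to $X_l$. By eq(12),

$$V_l=\mathcal L_lV_{l-1}+\beta\kappa\sum_is_i\Lambda(s_i),\qquad|s_i|\le|c_i|+\sup|V_{l-1}| .\tag{16}$$

The networks are bounded and $\kappa I\le1/2$. So eq(16) bounds $\max_l\sup|V_l|$ independently of $\kappa$ and $V$, and the last sum in eq(16) contributes $O(\kappa)$ uniformly. For small $\kappa$, it follows that $|V_0|\le3$ and, by uniform continuity,

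$$\sup|V_0-\mathcal L_5\cdots\mathcal L_1V_0|<\eta_0/4 .$$

Then $\sup|\Psi V_0-V_0|<\eta_0$, contrary to Lemma 4. Fix such a $\kappa$. The problem has no solution.

*Step 3: Accessibility.* Let $\bar P$ be the transition kernel under uniformly random actions. Until absorption, the state cycles through $X_5,X_4,\dots,X_1,X_0=X_5$, taking two periods for each move.

Two periods after leaving $X_2$, it is at $\dagger$ or at a point $(y',z)\in X_1$, with $z$ uniform and independent of $y'$. Two periods later it is at $\dagger$, $z$ or $y'z$. Both $z$ and $y'z$ have law $\lambda$. Hence $\bar P^4(y,\cdot)\ll\delta_\dagger+\lambda$ for every $y\in X_2$, where $\lambda$ is placed on $X_0$.

From any initial state, the chain is in $X_2\cup\{\dagger\}$ after a nonrandom number of periods, at most 9. So all the laws $\bar P^{13}(x,\cdot)$ are absolutely continuous with respect to the probability measure $\bar\lambda$ proportional to $\delta_\dagger+\sum_{j=0}^9\lambda\bar P^j$.

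Finally, add a state coordinate in $(0,1)$ that is redrawn uniformly each period and affects nothing. No $TV$ depends on it, so there is still no solution. The measure $\bar\lambda\times\text{Lebesgue}$ is atomless, so a Borel isomorphism of $Z\times(0,1)$ onto $(0,1)$ carries it to Lebesgue measure (Kechris, 1995, Theorem 17.41). Every Markov kernel into a standard Borel space is the law of a jointly measurable function of a uniform shock (Kallenberg, 2002, Lemma 3.22). This supplies a Borel $g$, and Definition 2 holds at every state with $n=13$. Q.E.D.

## 5. Relation to Earlier Work.

For finite problems, existence follows from Brouwer's theorem, as in Stahl (2015). De Farias and Van Roy (2000) used the same argument for softmax versions of approximate value iteration. Asadi and Littman (2017) exhibited a finite problem with more than one fixed point, so a general contraction argument is not available. Cao and Wang (2026) prove existence for a related equation, arising from time-inconsistent problems with entropy regularization.

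The closest result to Theorem 1 is Stahl's. We keep his plan of applying Schauder's theorem to a closed convex hull of images of the operator. His theorem also allows certain non-logistic rules, which we do not treat.

In stochastic games, the existence theorems of Nowak and Raghavan (1992), Duggan (2012), and He and Sun (2017) use one-period transitions dominated by a fixed measure. The last case in section 3.4 can also be obtained from the weak-compactness arguments of that literature. Hellman and Levy (2019) handle some undominated transitions, under a smoothness condition on countable orbits.

The new content of Theorem 1 is the undominated case, in which a density may appear only after several periods. Condition (4) is the forward accessibility condition of control theory (Jakubczyk and Sontag, 1990). We know of no earlier result that derives a logistic solution from it. Theorem 3 shows that this derivation cannot rest on absolute continuity alone.

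## 6. Conclusion.

With connected open spaces, continuously distributed actions and shocks, and bounded Borel rewards, a logistic solution exists whenever the law of motion is analytic and accessible from every state. The conditions concern the law of motion alone, so they guarantee existence for all rewards, discount factors and precisions at once. Removing either condition makes the statement false.

Two questions remain open. We do not know whether analyticity can be weakened to infinite differentiability. Nor does Theorem 1 cover finitely many actions that enter a singular law of motion directly, rather than through the density of the shock.
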